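# An Efficient Approximation Scheme for Online Linear Tape Scheduling with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A tape drive must decide where to move before it knows which files will be requested next. For the resulting Online Linear Tape Scheduling Problem (**O-LTSP**), Cardonha and Villa Real ruled out constant competitive ratios and proposed heuristics without guarantees. We study their model (one track, constant speed, uninterruptible file traversals) when requests form independent Poisson processes with known rates. For every $\varepsilon>0$ we compute a randomized online policy whose long-run mean response time is at most $1+\varepsilon$ times that of the best online policy. The running time is $F(\varepsilon)$ times a fixed polynomial in the input size, where $F$ grows very fast. The guarantee holds for all file sizes and all rates, with no additive term and no extra speed. By contrast, the earlier strategies can lose a factor $\Omega(\sqrt m)$ on a tape of length $m$.

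## 1 Introduction

Magnetic tapes store data cheaply, but reaching a file takes time proportional to its distance from the head. When requests arrive over time, each trip to a rarely used file delays the users of popular ones. The scheduler must decide when such trips are worthwhile, how far they should go, and which files to read while rewinding.

Cardonha and Villa Real (2018) formalized this task as **O-LTSP** and identified it as the version that matters in practice. They showed that no online algorithm stays within a constant factor of a clairvoyant one. This leaves the question an operator faces: can we compute a policy that is nearly as good as any policy that could actually be run? With Poisson requests this is a stochastic control problem with one unbounded queue per file, so direct dynamic programming is not available.

We answer the question with an efficient polynomial-time approximation scheme (Theorem 1). It assumes a single track, constant speed, decisions at file boundaries, and known Poisson rates. To our knowledge, it is the first approximation scheme for the optimal adaptive control of arbitrarily many queues along a line.

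The proof rests on three observations.

1. Up to a small error, the problem splits into a core around the median request and independent bands of distant files. A trip of reach $x$ affects the rest of the system only through a price of about $2x^2$.
2. Each part can be optimized over a bounded number of steps. For the core this uses the geometry of the tape: serving a file on the left and then one on the right reads everything in between.
3. Over a bounded number of steps, either there are few requests, or one can fix the coarse trajectory in advance and let the files decide separately when to be read.

Very light traffic needs a separate argument, because there the optimum is much smaller than the time between requests.

Section 2 reviews the literature and Section 3 defines the problem. Section 4 contains the algorithms and proofs, and Section 5 lists open questions.

## 2 Related work

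Linear tape scheduling was introduced by Cardonha and Villa Real (2016, 2018). Honoré, Simon and Suter (2022) and Cardonha, Cire and Villa Real (2021) solved the offline problem without release times in time polynomial in the number of requests. The latter paper is the closest to ours. It gives an approximation scheme for choosing one fixed reading order for a random batch, and a constant-competitive online policy for an objective that does not subtract release times. Neither result bounds the time from release to service in an ongoing stream.

Our model is a polling system with batch service and switchover times. That literature includes structural results for two queues (Hofri and Ross 1987), particular rules on a line (Coffman and Gilbert 1987), visit frequencies for static tables (Boxma, Levy and Weststrate 1991), and bounds from relaxations (Bertsimas and Niño-Mora 1999). For the dynamic traveling repairman, Bertsimas and van Ryzin (1991) obtain optimality in the light-traffic limit and constant factors in the heavy-traffic limit. Our light-traffic policy refines the return-to-median rule of Berman, Larson and Chiu (1985), which they use.

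Kenyon, Schabanel and Young (2000) give an approximation scheme for broadcast schedules, which involve no travel and do not observe the queues. Mari, Pawłowski, Ren and Sankowski (2024) obtain a constant ratio for aggregation on trees with Poisson arrivals, where service has a price but takes no time. Our bands are aggregation problems of this kind on a path.

We borrow the shifting technique (Hochbaum and Maass 1985), the Lagrangian relaxation of Whittle (1988), and martingale penalties (Brown, Smith and Sun 2010). We freely use the fact that Poisson arrivals see time averages (Wolff 1982).

## 3 Problem description

A tape of length $m$ is divided into $n$ consecutive files. File $f$ occupies $[l(f),r(f)]$ and has size $s(f)>0$. For a set $S$ of files, $s(S)$ is its total size. The endpoints of files are *boundaries*.

Time is continuous. At a boundary the head may wait, or it may traverse an adjacent file at unit speed. As in Cardonha and Villa Real (2018), no decisions are made inside a file. A traversal from left to right is a *read*. It serves all requests for the file that are pending when it starts, and their response times end at that moment.

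Requests for the files arrive as independent Poisson processes with rates $\lambda_f\ge0$. Let $\Lambda=\sum_f\lambda_f>0$. The *share* of a set $A$ of files is $p(A)=\sum_{f\in A}\lambda_f/\Lambda$. An *online policy* may use the rates, all past arrivals and private randomness.

**Definition 1 (O-LTSP with Poisson arrivals).** Given rational sizes and rates, find an online policy $\pi$ that minimizes the mean response time
$$W(\pi)=\limsup_{T\to\infty}\frac1{\Lambda T}\,\mathbb E\int_0^T(\text{number of requests pending at time }t)\,dt .$$

Let $W^*$ be the infimum over all online policies, with no limit on their computation. Sweeping the tape repeatedly shows $W^*\le2m$. *Cost* means waiting time divided by $\Lambda$, so $W(\pi)$ is cost per unit of time.

We place the origin at a left endpoint that minimizes $\sum_fp(f)|x-l(f)|$ over $x$, and call the minimum $\bar a$. Each file lies on one side of the origin. Its *reach* is $d(f)=\max\{|l(f)|,|r(f)|\}$. Let $X(t)$ be the position of the head. Let $Y(t)\ge|X(t)|$ be the time needed to finish the current traversal and get to the origin.

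The following conventions apply throughout.

- The *rate* of a quantity is the limit of its expected total over $[0,T]$ divided by $T$. Limits are taken along one fixed free ultrafilter on the integers, so they exist and are additive. We write $w(A)$ for the rate of cost of the requests for $A$.
- Effects at the ends of $[0,T]$ are $o(T)$ and are ignored. Indeed, a request pending at $T$ was released after $T-\sqrt T$ or has waited $\sqrt T$. So if $W(\pi)<\infty$, a final sweep has expected cost $o(T)$. Our policies treat the initial move to the origin as a first trip.
- The number $1/\varepsilon$ is a sufficiently large integer, and $O(\cdot)$ hides absolute constants only. Poisson probabilities and square roots are computed to polynomially many bits.

## 4 Theoretical results and algorithms

**Theorem 1.** *There is a computable function $F$ with the following property. For every instance of Definition 1 and every $\varepsilon>0$, one can compute a randomized online policy $\pi$ with $W(\pi)\le(1+\varepsilon)W^*$. The computation, and each decision of $\pi$, takes time $F(\varepsilon)$ times a fixed polynomial in the input size.*

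### 4.1 Existing strategies

We first show that the strategies of Cardonha and Villa Real (2018) have no comparable guarantee.

**Proposition 1.** *On some tapes of length $m+2$, the strategies `LTFS`, `LTFS+` and `Replan` have mean response time $\Omega(\sqrt m)\,W^*$.*

*Proof.* Take three files of sizes $1,m,1$ and rates $1/m,0,1$. On this tape each of these strategies serves every request within $cm$ time, for a constant $c$.

Consider a window of length $(c+2)m$. With probability $1-1/e$ the left file is requested in its first $m$ time units. Once that request is served, the head needs at least $m$ time to reach the right file, where expected waiting $m^2/2$ accumulates. Hence $W=\Omega(m)$.

Reading the right file repeatedly, and visiting the left one every $m^{3/2}$ time units, gives $W=O(\sqrt m)$. ∎

### 4.2 Structural results

Fix an online policy $\pi$ with $W(\pi)<\infty$.

**Lemma 1.** *A request for $f$ released at $t$ waits at least $|X(t)-l(f)|$ and at least $Y(t)-|l(f)|$. Hence $\bar a\le W^*$, and the long-run mean of $Y$ is at most $W(\pi)+\bar a$.*

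*Proof.* The request is served at the boundary $l(f)$, from which the origin can be reached in time $|l(f)|$. Average over the arrivals. ∎

The next two lemmas hold even though the policy reacts to the arrivals.

**Lemma 2.** *Let $u$ be the long-run probability that no read of a file of $A$ starts in $(t-a,t]$. Then $\Lambda p(A)\,a\,u\le2\Lambda w(A)+1$.*

*Proof.* The number $Z$ of arrivals for $A$ in the window is Poisson with mean $\mu=\Lambda p(A)a$. If no read starts, all of them are pending at $t$. The variable $(\mu/2-Z)^+$ is at most $(\mu-Z)^2/(2\mu)$, which has mean $1/2$. Thus $\Lambda w(A)\ge\mu u/2-1/2$. ∎

For a time interval $I$, let $C_A(I)$ be the cost of keeping all requests for $A$ released in $I$ waiting until the end of $I$.

**Lemma 3.** *Let $\Lambda\ge1$ and $0<\eta\le1$. Every random family of disjoint intervals in $[0,T]$ satisfies*
$$\mathbb E\sum_IC_A(I)\ \ge\ \frac{p(A)-\eta}2\,\mathbb E\sum_I|I|^2-\eta^{-3}\,\mathbb E\sum_I|I|-2\eta T .$$

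*Proof.* Let $S_t(u)$ be $(p(A)-\eta)\Lambda u$ minus the number of arrivals for $A$ in $(t-u,t]$, and let $Z(t)=\sup_{0\le u\le t}S_t(u)$. Since $\eta(p(A)-\eta)\le p(A)(1-e^{-\eta})$, the process $e^{\eta S_t(u)}$ is a supermartingale in $u$. Therefore $\Pr(Z(t)\ge z)\le e^{-\eta z}$ and $\mathbb EZ(t)^2\le2/\eta^2$.

Integrating the number of waiting requests over $I$ gives
$$\Lambda C_A(I)\ge(p(A)-\eta)\Lambda|I|^2/2-\int_IZ(t)\,dt.$$
Now use $Z\le\eta^3Z^2+\eta^{-3}$ and sum over the intervals. ∎

In the last lemma, $S\cap[x',x]$ denotes the files of $S$ inside $[x',x]$. It is empty if $x\le x'$.

**Lemma 4.** *Let $x^-\le x,x'\le x^+$ be boundaries, and let $S$ be a set of files in $[x^-,x^+]$. The shortest walk from $x$ to $x'$ that visits $x^-$ and $x^+$ and reads $S$ has length*
$$2(x^+-x^-)-|x-x'|+2s(S\cap[x',x]).$$

*Proof.* Files between $x$ and $x'$ are traversed at least once, and the other files of $[x^-,x^+]$ at least twice. Files of $S\cap[x',x]$ are traversed at least three times.

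If $x\le x'$, the walk $x,x^-,x^+,x'$ attains the bound. Otherwise use $x,x^+,x^-,x'$, and read each file of $S\cap[x',x]$ by a separate detour while moving left. ∎

### 4.3 Frame problems

We will reduce **O-LTSP** to finite-horizon problems of the following form.

**Definition 2 (frame problem).** There are $N$ steps, a holding cost $\omega>0$, and a finite set $\Pi$ of *plans*, each a sequence of $N$ *moves*. A move has a nonnegative price, a set of *accessible* files, a subset of *charged* files, and a nonnegative budget. Step $t$ proceeds as follows.

1. Each file $f$ receives $\xi_{f,t}$ requests. These counts are independent Poisson variables with means $\mu_{f,t}$.
2. The controller chooses a move, so that its moves so far form a prefix of a plan.
3. It reads a set of accessible files whose charged members have total size at most the budget.
4. It pays the price of the move, plus $\omega$ for each request still pending.

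Let $M=\sum_{f,t}\mu_{f,t}$, and let $\mathrm{val}$ be the least expected total payment. Controllers may use any side information that is independent of future arrivals.

**Proposition 2.** *Let $\beta>0$, and suppose that $\sum s(f)^2\le\beta^2/N^3$, where the sum is over the files charged in some move. One can compute a number $V\le\mathrm{val}+5\omega M$ and a controller with expected payment at most $V$ that exceeds no budget by more than $\beta$. The time is a function of $N$ and $|\Pi|$ times a fixed polynomial in the input size.*

*Proof.* Scale so that $\omega=1$. Each request then costs at most $N$. Put $M_0=N^2|\Pi|$.

**Case $M<M_0$.** Let $k=2NM_0$. Call $f$ *rare* if $\mu_f:=\sum_t\mu_{f,t}\le1/(N(M_0+2))$. Let $Z$ be the total number of requests. Let $\mathcal E$ be the event that $Z>k$ or some rare file is requested twice. Then
$$\mathbb E[Z\mathbf 1_{\mathcal E}]\le M\Pr(Z\ge k)+(M+2)\sum_{f\text{ rare}}\mu_f^2/2\le M/N .$$

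Form an auxiliary problem by three changes.

- Round the sizes of charged files down to multiples of $\beta/k$.
- Treat each request for a rare file as a separate file.
- Discard the arrivals of the first step in which the total exceeds $k$, and those of all later steps.

A rare request now matters only through its rounded size and the moves in which it is accessible or charged. Charged files have size at most $\beta$, and at most $NM_0(M_0+2)$ files are not rare. The decision tree therefore has size bounded in terms of $N$ and $|\Pi|$. Backward induction gives its value $\mathrm{val}'$.

An original controller can be run on the auxiliary problem with the same moves, reading nothing once $\mathcal E$ has occurred. Thus $\mathrm{val}'\le\mathrm{val}+M$. Conversely, the optimal auxiliary controller pays at most $V:=\mathrm{val}'+M$ in the original problem. It reads at most $k$ files per step, so it exceeds a budget by at most $\beta$.

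**Case $M\ge M_0$.** Replace $\xi_{f,t}$ by $\tilde\xi_{f,t}=\mu_{f,t}$ if $\mu_{f,t}\ge N^2$, and by $\min\{\xi_{f,t},N^3\}$ otherwise. The mean absolute error is at most $\sqrt{\mu_{f,t}}$ or $\mu_{f,t}^2/N^3$, respectively. Both are at most $\mu_{f,t}/N$, so every controller's expected payment changes by at most $M$. Also, $\operatorname{Var}\tilde\xi_{f,t}\le\mu_{f,t}$.

Fix a plan $\sigma$, with total price $c(\sigma)$ and budgets $z_t$. A *rule* for $f$ decides from the rounded history of $f$ alone whether to read $f$ when it is accessible. The number of rules is bounded in terms of $N$. Consider the linear program that chooses a distribution over rules for each file, meets each budget in expectation, and minimizes the expected rounded payment. Let $\mathrm{LP}_\sigma$ be its value, and let $\mathrm{LP}=\min_\sigma\mathrm{LP}_\sigma$.

By duality there are multipliers $y_t\ge0$ such that
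$$\mathrm{LP}_\sigma=c(\sigma)-\sum_ty_tz_t+\sum_f\mathbb E\,G_{f,1}(\tilde\xi_{f,1}).$$
Here $G_{f,t}(q)$ is the optimal remaining cost of $f$ alone under $\sigma$, given backlog $q$ after the arrivals of step $t$, when a charged read in step $t'$ costs $y_{t'}s(f)$. This function is $N$-Lipschitz in $q$, whatever the multipliers.

Take any controller, with rounded backlogs $q_{f,t}$ after the arrivals, and define
$$D_\sigma=\sum_{f,t}\Big(G_{f,t}(q_{f,t})-\mathbb E\big[G_{f,t}(q_{f,t})\mid\text{history before step }t\big]\Big).$$
The terms are orthogonal, so $\mathbb ED_\sigma^2\le N^2M$.

On the event that the controller's moves form $\sigma$, sum the Bellman inequalities of all files and apply the budget constraints. This shows that its rounded payment is at least $\mathrm{LP}_\sigma+D_\sigma$. Since
$$\mathbb E\max_\sigma|D_\sigma|\le\sqrt{|\Pi|N^2M}\le M,$$
we obtain $\mathrm{val}\ge\mathrm{LP}-2M$.

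Our controller follows the best plan and draws the rules independently. If the rules ever exceed a budget by more than $\beta$, it stops reading. By Chebyshev's inequality this has probability at most $N\sum s(f)^2/\beta^2\le N^{-2}$. By Cauchy–Schwarz, stopping adds at most $\sqrt{M^2+M}\le2M$ to the expected payment. Take $V=\mathrm{LP}+3M$. ∎

### 4.4 Moderate and heavy traffic

**Theorem 2.** *For every instance of Definition 1, one can compute a policy $\pi$ and a number $U$ with*
$$W(\pi)\le U\le W^*+O(\varepsilon)\max\{W^*,1/\Lambda\},$$
*within time bounds of the form stated in Theorem 1.*

#### Construction

A *candidate* is a pair $(D,i)$, where $D=2^h/\Lambda$ and $h,i$ are integers with $0\le h\le\lceil\log_2(1+2\Lambda m)\rceil$ and $0\le i<\varepsilon^{-4}$. We measure lengths and times in units of $D$, so that $\Lambda\ge1$. Put
$$\Gamma=2^{\varepsilon^{-4}},\qquad K=\Gamma^3,\qquad R_j=2^i\Gamma^{9+j},\qquad P_j=(R_{j-1}/\varepsilon)^2,\qquad L=P_1 .$$
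Then $P_j$ divides $P_{j+1}$, and $\sum_{j\ge1}R_j/P_j\le\varepsilon^2$.

The *core* consists of the files with $d(f)\le R_0$. For $j\ge1$, the files on one side with $R_{j-1}<d(f)\le R_j$ form a *band of level $j$*. Bands of share zero are omitted. For a band $B$ of level $j$, let
$$a_B=\min\{\Lambda R_j^2,\ R_j/\sqrt{p(B)}\}.$$
Let $\Delta_B$ be the least multiple of $2P_j$ that is at least $a_B/K$, and let $H_B=K^3\Delta_B$. The candidate is *admissible* if
$$\sum_Bp(B)\Delta_B\le3\varepsilon.\tag{1}$$
In that case the bands have total share at most $\varepsilon$.

**The frame problem of a band.** There are $K^3$ steps, with $\mu_{f,t}=\lambda_f\Delta_B$ and $\omega=\Delta_B/\Lambda$. No file is charged, and every sequence of moves is a plan. One move does nothing and is free. The others are *orders* of reach $x\in\{2R_{j-1},3R_{j-1},\dots,R_j\}$. An order makes the band's files with $d(f)\le x$ accessible, at price $2(x+40R_{j-1})^2$. Let $\mathrm{val}_B$ be the value, and $V_B$ the bound from Proposition 2.

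**The frame problem of the core.** There are $N=L/\varepsilon$ steps, $\omega=\varepsilon/\Lambda$, and all prices are zero. We set $\mu_{f,t}=\lambda_f\varepsilon$ for $t>1$ and $\mu_{f,1}=\lambda_f(\varepsilon+5R_0)$. Let $\beta=\varepsilon/(100N)$ and $\delta=\beta^2/(2R_0N^3)$. A file is *short* if $s(f)\le\delta$, and *long* otherwise.

*Mark* both ends of the core. For each multiple of $\delta$ in the core, also mark the nearest boundary on each side. There are $O(R_0/\delta)$ marks. Both ends of every long file are marked, and every core boundary has a mark within $\delta$ on each side, possibly itself.

A move is idle, or it specifies:

- marks $x^-\le x,x'\le x^+$;
- a set $G$ of long files in $[x^-,x^+]$;
- a budget $z\le2R_0+\delta$ that is a multiple of $\delta$;
- optionally, a long file $g$ adjacent to $x'$.

The accessible files are the short files in $[x^-,x^+]$, the files of $G$, and $g$ if it lies to the right of $x'$. The short files in $[x',x]$ are charged. To execute the move, the head follows the walk of Lemma 4 and then traverses $g$. The walk is allotted time
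$$2(x^+-x^-)-|x-x'|+2s(G\cap[x',x])+2z+2\beta .$$

Fix a starting mark $x_0$. Schedule move $t$ at time $t\varepsilon$ or at the end of the preceding move, whichever is later. A sequence of moves is a plan if its non-idle moves join up, beginning at $x_0$, and the walk of each non-idle move $t$ ends by time $(t+2)\varepsilon$.

Proposition 2 applies, because the short files satisfy $\sum s(f)^2\le2R_0\delta$. Let $\mathrm{val}_0$ and $V_0$ be the least value and the least computed bound over all $x_0$. We use the $x_0$ that attains $V_0$, and put
$$\Psi=V_0/L+\sum_BV_B/H_B .$$

> **Algorithm 1: Core-and-Bands Strategy (`CBS`)**
>
> *Orders.* Each band $B$ runs its controller in consecutive frames, regardless of what the head does. A left band takes its steps at multiples of $\Delta_B$. A right band of level $j$ takes them $P_j$ later. If the controller leaves requests at the end of a frame, its last move is replaced by an order of reach $R_j$. Outstanding orders of one band merge into the largest. The head executes an order of reach $x$ by a round trip from the origin to the farthest boundary within distance $x$ on that side.
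>
> *Missions.* If orders are issued outside a mission, a mission starts with the order of highest level. The head then executes outstanding orders, waiting at the origin when there are none. The mission ends once the head is at the origin, no order is outstanding, and the next multiple of $L$ is at least $20R_0$ away.
>
> *Sessions.* The remaining time is cut into sessions at the multiples of $L$. In a session the head does the following.
> 1. In the first $5R_0$ time units, it reads the whole core and moves to $x_0$.
> 2. It follows the core controller, with one step every $\varepsilon$ time units, as long as $10R_0$ time units remain. The first step includes all core requests released since the session began.
> 3. It finishes its moves, reads the whole core again, and returns to the origin.

Part 3 of a session takes less than $7R_0$ time. Orders are issued only at multiples of $L$, so missions start at the origin.

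#### Performance of the strategy

**Proposition 3.** *For every admissible candidate, $W(\texttt{CBS})\le(1+O(\varepsilon))\Psi+O(\varepsilon)$.*

*Proof.* **Length of a mission.** Consider a mission started by an order of level $j$ and reach $x$. No other order of level at least $j$ is issued until $P_j$ time has passed. During that time, the duration $\tau$ of the mission after its first trip satisfies
$$\tau\le\sum_{1\le j'<j}2R_{j'}\Big(3+\frac\tau{P_{j'}}\Big)+20R_0\Big(1+\frac\tau L\Big)\le32R_{j-1}+\frac\tau2 .$$
The sum counts two merged orders per level and the orders issued later. The other term counts waiting. The whole mission therefore lasts at most $2x+64R_{j-1}\le66x<P_j$.

**Orders at the end of a frame.** Such an order has price $O(R_j^2)$.

- If $a_B=R_j/\sqrt{p(B)}$, then $R_j^2\le p(B)K^2\Delta_B^2\le p(B)\Delta_BH_B$.
- Otherwise $R_j^2\le K\omega$. A leftover request arrived in the last $K^2$ steps or has paid at least $K^2\omega$. So the order has probability at most $K^2\Lambda p(B)\Delta_B+V_B/(K^2\omega)$.

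In both cases the expected price is $O(p(B)\Delta_BH_B+V_B/K)$. By (1), all prices and holding costs of the bands together have rate at most
$$(1+\varepsilon)\sum_BV_B/H_B+O(\varepsilon).\tag{2}$$

**Band requests.** Until its order is issued, a request waits at most $\Delta_B$ longer than its frame problem charges. If it is ordered in a mission of its own level, it waits at most $P_j\le\Delta_B$ more. By (1), these terms have rate $O(\varepsilon)$.

Now fix an order of level $j$ and reach $x$. Suppose it starts a mission in which a request of a lower band $B$ is ordered. That request was released at most $H_B$ before, or $66x$ after, the start. The arrivals of lower bands are independent of the fixed order. Their expected additional cost is therefore at most
$$66x\sum_Bp(B)(H_B+66x)=O(\varepsilon x^2),$$
by (1) and $x\ge R_0\ge K^3$. This is $O(\varepsilon)$ times the price of the order.

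**Core requests.** The timing of missions and sessions is independent of the core arrivals. At most one session ends at each multiple of $L$.

A request given to the controller waits at most $3\varepsilon$ longer than the frame problem charges, with two exceptions. It may wait $5R_0$ more if it was released in part 1, and $7R_0$ more if it is left for part 3. The latter is $O(\varepsilon)$ times its charged wait, unless it was released within $O(R_0/\varepsilon)$ of the last step. Since $R_0^2/\varepsilon=\varepsilon L$, these requests cost at most $(1+O(\varepsilon))V_0+O(\varepsilon L)$ per session.

The other core requests arrive in the last $11R_0$ time units of a session or during a mission. They are served by the end of part 1 of the next session. If no mission intervenes, their expected cost is $O(R_0^2)=O(\varepsilon L)$. Otherwise it is at most
$$\tfrac12(2x+64R_{j-1}+16R_0)^2\le2(x+40R_{j-1})^2,$$
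which is the price of the mission's first order. Combining these bounds with (2) proves the claim. ∎

#### Comparison with an arbitrary policy

**Proposition 4.** *Some admissible candidate has $D\le2\max\{W^*,1/\Lambda\}$ and satisfies $\Psi\le W^*+O(\varepsilon)$ in units of $D$.*

*Proof.* Choose the least $D\ge\max\{W^*,1/\Lambda\}$ among the candidates. In these units $W^*\le1\le\Lambda$. Fix a policy $\pi$ with $W(\pi)\le W^*+\varepsilon\le2$.

**Step 1: excursions and the choice of $i$.** An *excursion* $e$ is a maximal time interval in which $|X|>2$. Let $\tau_e$ be its duration and $x_e$ the maximum of $|X|$ in it. If $x_e\ge4$, then $x_e\le\tau_e$.

By Lemma 1, the files with $|l(f)|\le2$ have share at least $1/2$. None of them is served during an excursion. Lemma 3 with $\eta=1/4$ gives
$$\operatorname{rate}\sum_e\tau_e^2=O(1).\tag{3}$$

Let $b(x)$ be the largest $R_j$ below $x$, or $0$ if there is none. As $i$ varies, the nonzero values of $b(x)$ are distinct powers of two below $x$, so they sum to at most $2x$. By (3), we can fix $i$ such that
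$$\operatorname{rate}\sum_ex_e\,b(x_e)=O(\varepsilon^4).\tag{4}$$
Let $E=\operatorname{rate}\sum_{x_e>R_0}2x_e^2$. By (3), $E=O(1)$.

**Step 2: admissibility.** Let $\varphi_j$ be the rate of excursions with $x_e>R_{j-1}$. By (4), $\sum_j\varphi_jR_{j-1}^2=O(\varepsilon^4)$.

Every read in a band $B$ of level $j$ starts during such an excursion, or at most $2$ time units before one. By (3), the long-run probability that such a read starts in $(t-a,t]$ is at most $a\varphi_j+O(1/R_0)$. Apply Lemma 2 with $a=1/(4\varphi_j)$, or with $a\to\infty$ if $\varphi_j=0$. We get
$$\Lambda p(B)\le8\varphi_j\,(2\Lambda w(B)+1).$$

This has two consequences. First, $p(B)\le40\varphi_j$, so $\sum_Bp(B)P_j=O(\varepsilon^2)$. Second, either $\Lambda p(B)\le16\varphi_j$ or $p(B)\le32\varphi_jw(B)$. In both cases
$$p(B)a_B=\min\{\Lambda p(B)R_j^2,\ R_j\sqrt{p(B)}\}=O(\varphi_jR_j^2+w(B)).$$
These terms sum to $O(\Gamma^2)$. Since $\Delta_B\le a_B/K+2P_j$, condition (1) follows.

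**Step 3: the bands.** Start a frame of $B$ at an arbitrary time. At the end of each step, issue the smallest order covering the files of $B$ that $\pi$ began to read in that step, if there are any. This is a valid controller. Averaged over starting times, its holding cost per unit of time is at most $w(B)+p(B)\Delta_B$.

Assign each order to the excursion containing its farthest read. An order of level $j$ assigned to $e$ has $R_{j-1}<x_e$, and its price is at most
$$c_{e,j}=2\big(\min\{x_e,R_j\}+41R_{j-1}\big)^2.$$
An excursion lies on one side of the origin. Extended by $2$ time units, it meets $1+(\tau_e+2)/\Delta_B$ steps on average. Summing over the levels with $R_{j-1}<x_e$ gives
$$\sum_jc_{e,j}\le2x_e^2+O(x_eb(x_e)),\qquad\sum_jc_{e,j}\frac{\tau_e+2}{P_j}=O(\varepsilon^2\tau_e^2).$$
By (1), (3) and (4),
$$\sum_B\mathrm{val}_B/H_B\le\sum_Bw(B)+E+O(\varepsilon).\tag{5}$$

**Step 4: recovering $E$ from the core.** Define a policy $\pi'$ confined to the core. It copies $\pi$ while $\pi$ is in the core, and otherwise waits at the end where $\pi$ left. Whenever it is waiting and $|X|\ge5R_0$, it makes a round trip over the core. The trip takes at most $4R_0$ time, so it ends by the time $\pi$ returns. No core request waits longer under $\pi'$ than under $\pi$. Let $w'$ be the rate of cost of core requests under $\pi'$.

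If $x_e>9R_0$, let $I_e$ be the time interval of radius $x_e-9R_0$ around a moment of $e$ at which $|X|=x_e$. Under $\pi'$, a core request released in $I_e$ waits at most $8R_0$. Under $\pi$, it is served at least $8R_0$ after the end of $I_e$. Thus $\pi'$ saves at least $\sum_eC_{\rm core}(I_e)$.

For $x_e>R_0$ we have $2((x_e-9R_0)^+)^2\ge2x_e^2-36x_eb(x_e)$. By (3), the total length of the intervals $I_e$ has rate $O(1/R_0)$. Lemma 3 with $\eta=\varepsilon$, together with (4), gives
$$w'\le w(\text{core})-E+O(\varepsilon).\tag{6}$$

**Step 5: turning $\pi'$ into a controller.** Start a frame at an arbitrary time, and call that time $0$. Let $x_0$ be the boundary that the head occupies or is heading to, rounded down to a mark.

In step $t$, consider the traversals that $\pi'$ starts in $((t-1)\varepsilon,t\varepsilon]$. If there are none, use the idle move. If the last one traverses a long file, call that file $g$ and set the traversal aside. What remains is a walk, possibly empty, within a time interval $[t^-,t^+]$ with $(t-1)\varepsilon\le t^-\le t^+\le t\varepsilon+\delta$.

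Round the endpoints of this walk down to marks $x,x'$, and round its range outward to marks $x^-,x^+$. Let $G$ be the set of long files it reads. Let $z$ be the total size of the short files it reads in $[x',x]$, rounded up to a multiple of $\delta$. By Lemma 4, the allotted time of this move is at most
$$t^+-t^-+9\delta+2\beta\le t^+-t^-+11\beta .$$

The moves join up. By induction, the walk of move $t$ ends by $t^++\varepsilon+11\beta t\le(t+2)\varepsilon$. So the moves form a plan. Each move is known at time $t\varepsilon$, and it can read all files that $\pi'$ began to read in its step. The resulting controller charges each request at most $\varepsilon$ more than its wait under $\pi'$ within the frame.

**Step 6: the initial backlog.** The first step also contains extra requests, with means $5R_0\lambda_f$. We draw them independently of $\pi'$, and show that $\pi'$ serves them soon without seeing them.

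For $\eta\le1/2$, let $A^-$ and $A^+$ be the shortest prefix and suffix of the core with share at least $\eta$. Suppose a read in $A^-$ is followed by a read in $A^+$. By then the head has begun a read of every file from the last one of $A^-$ to the first one of $A^+$. The other core files have share at most $2\eta$.

By Lemma 2, each of $A^-$ and $A^+$ goes unread in a window of length $a$ with long-run probability at most $5/(\eta a)$. So the average share of core files left unread for $2a$ time units is at most $2\eta+10/(\eta a)$. For $a\ge4$, the choice $\eta=a^{-1/2}$ makes this $O(a^{-1/2})$. Integrating over $a\le L$, the extra requests cost $O(R_0\sqrt L)=O(\varepsilon L)$ per frame.

Averaging over the starting time gives
$$\mathrm{val}_0/L\le w'+O(\varepsilon).\tag{7}$$

When we add (5), (6) and (7), the term $E$ cancels:
$$\mathrm{val}_0/L+\sum_B\mathrm{val}_B/H_B\le W^*+O(\varepsilon).$$
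Finally, the errors of Proposition 2 add $O(\varepsilon)+5\sum_Bp(B)\Delta_B=O(\varepsilon)$. ∎

*Proof of Theorem 2.* Compute the bound of Proposition 3 for every admissible candidate, in the original units. Let $U$ be the smallest bound, and output its policy. Proposition 4 bounds $U$ as required. There are at most $n$ bands, and in every frame problem $N$ and $|\Pi|$ are bounded in terms of $\varepsilon$. This gives the running time. ∎

### 4.5 Light traffic

**Theorem 3.** *If $\Lambda W^*\le\varepsilon^{100}$, a policy with mean response time at most $(1+O(\varepsilon))W^*$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

Choose units with $\Lambda=1$. Write $Q=W^*\le\varepsilon^{100}$, and put $\rho=\varepsilon^{25}$ and $J=\varepsilon^{-18}$.

Consider any policy $\pi$ with $W(\pi)\le1/2$. Requests that find nothing pending need separate reads, so $f$ is read at rate at least $\lambda_f/2$. During such a read, $\int|X|\ge s(f)^2/2$. Apply Lemma 1 and let $W(\pi)\to Q$. We obtain
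$$\sum_f\lambda_fs(f)^2\le8Q,\qquad\sum_f\lambda_fd(f)\le\bar a+\sqrt{8Q}\le4\sqrt Q.\tag{8}$$
In particular, $Q>0$.

Call a file *near* if $d(f)\le\varepsilon$, and *remote* otherwise. A near file is *central* if $d(f)\le\rho$. The origin and the central files form the *zone*. By (8), the central files have total rate $\kappa\ge1-4\rho$, and the remote files have total rate $\nu\le\varepsilon$.

The *errand problem* for a remote file $f$ is posed on the tape with the zone contracted to the origin. The head starts at the origin, with one request for $f$ pending. *Calls* arrive as a Poisson process of rate $\kappa$, and each call waits until the head is next at the origin. The errand ends when $f$ has been read and the head is back. Let $v(f)$ be the infimum of the expected total waiting time of the request and the calls.

Write $d=d(f)$, and let $d'\ge d-\rho$ be the reach after contraction. The calls during the return from the far end of $f$ give a lower bound, and a direct round trip gives an upper bound:
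$$d^2/4\le\kappa d'^2/2\le v(f)\le d+2\kappa d'^2.\tag{9}$$
Define
$$\Theta=\sum_{f\text{ near}}\lambda_f\big(|l(f)|+2s(f)^2\big)+\sum_{f\text{ remote}}\lambda_fv(f).$$

**Lemma 5.** $\Theta\le(1+O(\varepsilon))Q$.

*Proof.* Fix $\pi$ with $W(\pi)\le(1+\varepsilon)Q$. By Lemma 1, the long-run mean of $Y$ is at most $3Q$. At least half of the time spent outside the zone has $|X|>\rho/2$. So the head is outside the zone with long-run probability $O(Q/\rho)$.

Start an errand whenever a remote request arrives while the head is in the zone and no errand is active. End it when the request has been read and the head is back in the zone. Call the time outside errands *free*. During an errand a request is pending or the head is outside the zone. Errands thus occupy an $O(\varepsilon)$ fraction of the time, and errands for $f$ start at rate at least $(1-O(\varepsilon))\lambda_f$. In each of them, the remote request and the central requests released during the errand wait at least $v(f)$ in expectation.

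It remains to bound the waiting of near requests released at free times. Put $A=\sum_{f\text{ near}}\lambda_f|l(f)|\le\bar a$. By Lemma 1 and the choice of origin, the near requests released at a given time contribute waiting at rate at least
$$\max\{A-\nu|X|,\ (1-\nu)Y-\bar a\}\ \ge\ A+(Y-2\bar a)^+-\nu Y .$$
Over free time, the first and last terms give at least $A-O(\varepsilon Q)$.

For the middle term, consider a request for a near file $f$ on the right side. Suppose it arrives at a free time, waits at most $\varepsilon$, and is followed by no arrival for $3\varepsilon$ time. When its read starts, $Y\ge2s(f)$, and $Y$ decreases at speed at most $1$. The next $2s(f)$ time units are therefore free and contribute at least $2s(f)^2-4\bar a\,s(f)$ to the integral of $(Y-2\bar a)^+$. These periods are disjoint.

For each $f$, the first and third conditions hold with long-run probability $1-O(\varepsilon)$. The remaining losses are each $O(\varepsilon Q)$:

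- Requests that violate the second condition have total rate at most $2Q/\varepsilon$, and each has $2s(f)^2\le2\varepsilon^2$.
- The terms $4\bar a\,s(f)$ have rate $O(Q^{3/2})$, by (8).
- Near files on the left have $2s(f)^2\le2\varepsilon|l(f)|$.

Altogether, $W(\pi)\ge(1-O(\varepsilon))\Theta-O(\varepsilon Q)$. ∎

A *trip* goes straight out from the origin and straight back. It is *abandoned* if it turns before the far end of $f$.

**Lemma 6.** *For each remote $f$, one can compute an errand strategy with at most $J+1$ trips and expected cost at most $(1+O(\varepsilon))v(f)$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Take a strategy of cost at most $(1+\varepsilon)v(f)$. We first straighten it. Simulate it in zero real time, using fictitious calls, until one of two events occurs.

- The simulated head starts the outward traversal just beyond our position on the side of $f$. We perform that traversal and feed its real calls to the simulation.
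- The simulated head is at the origin while a real call is pending. We go straight back.

Then resume the simulation. On reaching the far end of $f$, go straight back.

The request for $f$ and the calls released on outward traversals wait no longer than in the simulation. Calls released during a return from distance $y$ cost $\kappa y^2/2$ in expectation. The fictitious calls cost at least $\kappa\,\mathbb E\int|X|$ over fictitious time, which contains a journey from $y$ to the origin for each of our returns. So the expected cost does not increase.

The new strategy consists of trips and abandons one only when a call is pending. The expected number of abandoned trips is thus at most the expected number of calls before the read, which is at most $2v(f)$.

*Suppose $d\ge\varepsilon^{-3}$.* At the start of a trip, consider the cost its calls would have if the trip were completed. It is a Poisson sum with mean $2\kappa d'^2$ and terms at most $2d'$. By Chernoff's bound, it is below $1-\varepsilon$ times its mean with probability at most $e^{-\varepsilon^2d/4}$. There are $O(d^2)$ trips in expectation, so this happens for some trip with probability at most $\varepsilon$. By (9), a single direct trip is good enough.

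*Suppose $d<\varepsilon^{-3}$.* Forbid abandoning after $J$ abandoned trips, or when more than $J$ calls are pending. A completed trip costs at most $2d(1+Z)$, where $Z$ is Poisson with mean at most $2d$. The restrictions therefore add at most
$$\frac{2v(f)}J\,2d(1+2d)+(2v(f)+1)\,2d\,\frac{\mathbb E(1+Z)^2}J=O(\varepsilon^{-15}/J)=O(\varepsilon)\,v(f).$$
The best restricted strategy is found by backward induction on the number of abandoned trips, the current boundary, and the number of pending calls. ∎

> **Algorithm 2: Errand Strategy (`ES`)**
>
> Whenever the head is at the origin:
> 1. If a near request is waiting, make a round trip for the oldest one.
> 2. Otherwise, if a remote request is waiting, make the next trip of Lemma 6 for the oldest one. Central requests released while the head is outside the zone act as calls.
> 3. Otherwise, wait.
>
> A request counts as waiting until its own trip reads it.

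*Proof of Theorem 3.* By (9) and Lemma 5, $\sum_{f\text{ remote}}\lambda_fd(f)^2=O(Q)$. The main contributions to $W(\texttt{ES})$ are these.

- Near requests wait $|l(f)|$ during their own trips.
- Near requests released during a trip for a near file $f$ wait for its end. Their expected total wait is at most $2d(f)^2\le2s(f)^2+4\varepsilon|l(f)|$.
- Each errand contributes at most $(1+O(\varepsilon))v(f)$.

Together they give at most $(1+O(\varepsilon))\Theta$. Two kinds of error remain.

First, a remote trip spends up to $2\rho$ time in the zone, and it delays the near files that are not central, whose rate is at most $4\rho$. This adds $O(\rho(1+d(f))^2)$ per trip, and $O(J\rho Q/\varepsilon^2)=O(\varepsilon Q)$ in total.

Second, requests queue behind one another. The remaining work is dominated by that of an M/G/1 queue with service times $2d(f)$ for near files and $2(J+1)d(f)$ for remote files. By (8), this queue has load $O(J\sqrt Q)$. By the Pollaczek–Khinchine formula, its mean workload is $O(J^2Q)$.

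A near request queues for at most the workload that it finds. The mean work of queued near requests is therefore $O(\sqrt Q\cdot J^2Q)=O(\varepsilon Q)$. This bounds the part of a near request's wait not yet counted.

A remote request is delayed by others for at most the workload that it finds, plus the work arriving in the rest of the dominating busy period. The mean is $O(J^2Q+J^2\sqrt Q\,d(f))$. Since $d(f)>\varepsilon$, summing with weights $\lambda_f$ gives $O(J^2Q^{3/2}/\varepsilon^2)=O(\varepsilon Q)$.

Hence $W(\texttt{ES})\le(1+O(\varepsilon))\Theta+O(\varepsilon Q)$, and Lemma 5 completes the proof. ∎

### 4.6 The approximation scheme

*Proof of Theorem 1.* Let $q=\varepsilon^{100}$. Apply Theorem 2 with accuracy small enough that
$$W^*\le U\le W^*+\varepsilon q\max\{W^*,1/\Lambda\}.$$
If $\Lambda U\le q$, Theorem 3 applies and we output `ES`. Otherwise $\Lambda W^*\ge q/2$, so $U\le(1+2\varepsilon)W^*$ and we output `CBS`. Dividing $\varepsilon$ by a constant gives the statement. ∎

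## 5 Conclusion

On a single-track tape with known Poisson rates, the best online policy can be approximated to any fixed accuracy in polynomial time, at every load. Our bound on $F$ is a tower of exponentials of constant height in $1/\varepsilon$. The scheme is therefore not practical as stated, and we report no experiments.

Three questions remain open. Can the dependence on $1/\varepsilon$ be made polynomial? Does a scheme exist for serpentine tapes, where a pass no longer reads every file under it? Can the analysis accommodate bursts of correlated requests?
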